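\documentclass{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm,mathtools}
\usepackage{url}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\slog}{slog}
\DeclareMathOperator{\osc}{osc}

\title{Tower-Type Transients: A Stable Polynomial System on $\R^3$ with No
Standard Neural Lyapunov Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural Lyapunov functions can exhaust the domain of attraction of any system
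with an asymptotically stable homogeneous leading part. We show that, already
for polynomial systems on $\R^3$, this hypothesis cannot be dropped and the
exhausting sequence cannot be replaced by one network. We give an explicit,
globally asymptotically stable vector field with integer coefficients that has
no local Lyapunov function definable in an exponentially bounded o-minimal
structure. This excludes every finite network built from ReLU, tanh, GELU,
exponentials, logarithms, and the other standard nonperiodic operations. The
worst-case decay rate of the system on the unit ball has exact order
$(\log^*t)^{-1/2}$. A second globally asymptotically stable system has
linearization $-I$ and no proper Lyapunov function of this kind. Its
trajectories from the ball of radius $R$ reach a tower of exponentials whose
height has order $R^2$. For both systems, we determine exactly which o-minimal
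structures contain the missing Lyapunov function. For planar polynomial
systems, we bound transients by finitely many exponentials, so three is the
least dimension in which this obstruction occurs.
\end{abstract}

\begin{IEEEkeywords}
Converse Lyapunov theorems, neural networks, o-minimal structures, polynomial
systems, transient growth.
\end{IEEEkeywords}

\section{Introduction}

Converse theorems provide a smooth Lyapunov function for every asymptotically
stable equilibrium \cite{BacciottiRosier}, and even a \emph{maximal} one whose
sublevel sets exhaust the domain of attraction (DOA)
\cite{Zubov,VannelliVidyasagar}. Computation requires more, because the
function must belong to a finitely parameterized family. Neural networks are
now a common choice \cite{Chang,LiuPINN}. Liu \cite{LiuAnchored} recently
proved that they suffice under \emph{homogeneous dominance}, that is, when the
vector field is an asymptotically stable homogeneous field plus terms of higher
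order. Every compact subset of the DOA then lies in an invariant sublevel set
of a strict neural Lyapunov function. This result raises three questions. Can
a better architecture remove the homogeneous dominance assumption? When the
assumption holds, can one network certify the whole DOA? How large must a
network be to certify a given ball? We show that all three questions meet the
same obstruction, for polynomial systems with only three states.

The limits of polynomial certificates are well documented. Globally
asymptotically stable (GAS) planar polynomial systems may have no polynomial
Lyapunov function \cite{AKP}, even locally \cite{AhmadiElKhadir} and even when
they are homogeneous \cite{LiuFitzsimmons}. Exponential lower bounds on the
degree needed on bounded regions appear in \cite{ZhaoZhaoGan}. These results
do not exclude richer families: a logarithm certifies the example of
\cite{AKP}, and a rational function certifies that of \cite{AhmadiElKhadir}.
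In sufficiently high dimension, stability is undecidable
\cite{Korda,Shevchenko}. The closest published result is
\cite[Theorem~11.1]{Planar}, in a paper that also develops converse theorems
for planar singularities. It gives a cubic and a quartic GAS vector field on
$\R^5$ with no local Lyapunov function definable in any exponentially bounded
o-minimal structure. We adopt that formulation, which covers the usual finite
neural architectures; see \cite{Kratsios} for their definability. The present
work lowers the dimension to three, at the cost of a higher degree, and finds
the exact size of the obstruction.

Our construction places the three-species hypercycle
\cite{EigenSchuster,HofbauerSigmund} on the space of directions. Its boundary
is a cycle of three saddle-nodes, and passage near a saddle-node is classically
known to change scale by an exponential. We couple the radius to this motion so
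that each passage changes the radius by one exponential, while the accumulated
damping changes by a bounded amount. The result is a stable system whose
transients are towers of unbounded height. As in \cite{AKP}, large transients
exclude Lyapunov functions of limited growth. We then construct explicit
Lyapunov functions from one additional activation, the super-logarithm. They
prove stability, give matching upper bounds, and lead to an exact
characterization of the o-minimal structures that certify our systems.
Finally, we prove that such transients are impossible in the plane.

\section{Problem Formulation and Preliminaries}
\label{sec:setting}

Let $F$ be a $C^1$ vector field on $\R^n$ with $F(0)=0$ and flow $\phi(t,x)$.
We use the Euclidean norm and write $\Lie_FV=DV\,F$. The size of transients is
measured by the \emph{gain}
\[
 \Gamma_F(R):=\sup\{\norm{\phi(t,x)}:\norm{x}\le R,\ t\ge0\}.
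\]
Lyapunov stability means that $\Gamma_F(\delta)\to0$ as $\delta\to0$. An
asymptotically stable equilibrium attracts compact subsets of its DOA
uniformly. In particular, $\Gamma_F$ is finite when the origin is GAS. We
write $a\asymp b$ if $a/b$ eventually stays between two positive constants.

A \emph{weak Lyapunov function} is a continuous, positive definite function,
defined on a ball about the origin or on $\R^n$, that is nonincreasing along
trajectory segments in its domain. For a GAS system, we call it \emph{maximal}
if it is defined and proper on $\R^n$, is $C^1$ away from the origin, and
satisfies $\Lie_FV<0$ there. Differentiability at the origin is not required.

Let $\exp_j$ and $\log_j$ denote the $j$-fold iterates of $\exp$ and $\log$. A
function $V$ has \emph{elementary bounds at the origin} if, for some $j$ and
all small $x\ne0$,
\begin{equation}
 \frac1{\exp_j(1/\norm{x})}\le V(x)\le\frac1{\log_j(1/\norm{x})}.
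 \label{eq:elem-zero}
\end{equation}
It has \emph{elementary bounds at infinity} if, for some $j$ and all large
$x$,
\begin{equation}
 \log_j\norm{x}\le V(x)\le\exp_j\norm{x}. \label{eq:elem-inf}
\end{equation}

Define the towers $T_0=1$ and $T_{N+1}=\exp T_N$. The \emph{super-logarithm}
on $[1,\infty)$ is given by
\[
 \slog t=\log t\ \ (1\le t\le e),\qquad \slog(e^t)=\slog t+1.
\]
Up to an additive constant, this is the generalized logarithm of
\cite{ClenshawOlver}. It is increasing, and it is $C^1$ because its one-sided
derivatives agree at $t=e$. By induction, $t\slog't\le1$. Since
$\slog T_N=N$, the iterated logarithm is $\log^*t=\lceil\slog t\rceil$.

An expansion $\cR$ of the real field is \emph{o-minimal} if every definable
subset of $\R$ is a finite union of points and intervals \cite{vdD}.
Definability always allows real parameters. It is preserved by composition,
inversion, differentiation, and suprema over definable families. The structure
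is \emph{exponentially bounded} if every definable $h:(a,\infty)\to\R$ is
eventually bounded by some $\exp_j$. We use the following known facts.

\begin{lemma}[Growth of definable functions]
\label{lem:omin}
Let $\cR$ be an o-minimal expansion of the real field.
\begin{enumerate}
\item Every definable $h:(a,\infty)\to\R$ is eventually $C^1$ and either
constant or strictly monotone \cite{vdD}.
\item If some definable $h:(a,\infty)\to\R$ is not eventually bounded by a
power of its argument, then $\exp$ is definable \cite{Miller}.
\end{enumerate}
Moreover, the Pfaffian closure of the real field with restricted analytic
functions is o-minimal \cite{Speissegger} and exponentially bounded
\cite{LMS}.
\end{lemma}

By a \emph{standard network} we mean a finite composition, with arbitrary real
parameters and case distinctions by sign, of semialgebraic maps, $\exp$,
$\log$, $\arctan$, $\operatorname{erf}$, and analytic functions restricted to
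compact boxes. This includes ReLU, tanh, sigmoid, softplus, and GELU networks
of every depth and width, together with products, quotients, normalization,
and softmax attention. It includes the anchored networks of \cite{LiuAnchored}
with their neural anchors. It does not include periodic activations on
unbounded domains. Every standard network is definable in the Pfaffian closure
in Lemma~\ref{lem:omin}.

\section{Two Polynomial Systems with Tower-Type Transients}
\label{sec:systems}

In this section, we introduce the two systems, reduce them to a common form,
and construct their large transients. For $x\in\R^3$, put
\begin{gather*}
 S=x_1^2+x_2^2+x_3^2,\qquad P=x_1^2x_2^2x_3^2,\\
 E=x_1^2x_2^2+x_2^2x_3^2+x_3^2x_1^2.
\end{gather*}
With indices taken modulo three, define
\begin{align}
 f_i(x)&=x_i\bigl[P(S^2-4E+Sx_{i-1}^2)-S^2E^2-S^7\bigr],\label{eq:f}\\
 g_i(x)&=x_i\bigl[P(S^2-2E-Sx_{i-1}^2)-E^2-1\bigr].\label{eq:g}
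\end{align}
The fields $f$ and $g$ have degrees $15$ and $11$. Since $Dg(0)=-I$, the field
$g$ satisfies homogeneous dominance.

\begin{theorem}[Stability with tower-type transients]
\label{thm:tower}
The origin is GAS for both $f$ and $g$. Their gains satisfy
\begin{align}
 \Gamma_f(\delta)&\asymp\bigl(\slog(1/\delta)\bigr)^{-1/2},
   &&\delta\to0,\label{eq:gain-f}\\
 \slog\Gamma_g(R)&\asymp R^2,&&R\to\infty.\label{eq:gain-g}
\end{align}
Moreover, the flow of $f$ satisfies
\begin{equation}
 \max_{\norm{x}\le1}\norm{\phi(t,x)}\asymp(\slog t)^{-1/2},
 \qquad t\to\infty. \label{eq:decay}
\end{equation}
\end{theorem}

The proof is completed in Appendix~\ref{app:tower}. It combines the
trajectories constructed below with the Lyapunov functions of
Section~\ref{sec:lyapunov}.

Set $\Delta=S^2E^2+S^7$ for $f$ and $\Delta=E^2+1$ for $g$. Because
$\sum_ix_i^2x_{i-1}^2=E$, both systems satisfy
\begin{equation}
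 \dot S=2S\bigl[P(S^2-3E)-\Delta\bigr]. \label{eq:Sdot}
\end{equation}
The set $\{P=0\}$ is invariant, and $\dot S<0$ at its nonzero points. For
$x\ne0$, introduce
\[
 q_i=\frac{x_i^2}{S},\qquad
 \mu=\frac E{S^2}=\sum_iq_iq_{i-1},\qquad
 w=\frac P{S^3}=q_1q_2q_3.
\]
The vector $q$ belongs to the probability simplex. We will use the elementary
relations
\begin{equation}
 w\le\tfrac1{27},\quad \mu^2\ge3w,\quad
 1-3\mu=\tfrac12\sum_{i<j}(q_i-q_j)^2. \label{eq:simplex}
\end{equation}

\begin{lemma}[Reduction to the hypercycle]
\label{lem:reduction}
On $\{P>0\}$, define
\[
 \begin{array}{llll}
 r=S,&k=1,&d\tau=2PS^2\,dt&\text{for }f,\\[2pt]
 r=1/S,&k=4,&d\tau=-2PS^2\,dt&\text{for }g.
 \end{array}
\]
With primes denoting $d/d\tau$, both systems become
\begin{equation}
 q_i'=q_i(q_{i-1}-\mu),\qquad
 \frac{r'}r=1-3\mu-\frac{r(\mu^2+r^k)}{w}. \label{eq:reduced}
\end{equation}
Consequently, $w$ and $\sigma:=w/r$ satisfy
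\begin{equation}
 w'=(1-3\mu)w\ge0,\qquad \sigma'=\mu^2+r^k. \label{eq:sigma}
\end{equation}
\end{lemma}

\begin{proof}
Subtracting $\dot S/S$ from $2\dot x_i/x_i$ gives
\[
 \dot q_i/q_i=\pm2P(Sx_{i-1}^2-E)=\pm2PS^2(q_{i-1}-\mu),
\]
with the plus sign for $f$ and the minus sign for $g$. In both cases,
\eqref{eq:Sdot} gives $r'/r=1-3\mu-\Delta/(wS^5)$, and
$\Delta/S^5=r(\mu^2+r^k)$. This proves \eqref{eq:reduced}. Summing $q_i'/q_i$
gives the equation for $w$. The equation for $\sigma$ follows from
$\sigma'/\sigma=w'/w-r'/r$.
\end{proof}

Conversely, consider a solution of \eqref{eq:reduced} on a compact interval,
with $w,r>0$. Setting $x_i=\sqrt{Sq_i}$ produces a trajectory segment of $f$
traversed forward, or one of $g$ traversed backward.

The identity $r=w/\sigma$ explains the construction. The factor $w$ follows
the hypercycle, whereas $\sigma$ essentially counts passages near the vertices
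of the simplex. The next result makes this precise. Put
\[
 R_N:=72\sqrt{N+1}.
\]

\begin{proposition}[Tower trajectories]
\label{prop:trajectory}
Let $N\ge3$.
\begin{enumerate}
\item Some trajectory of $f$ starts at norm $T_N^{-1/2}$ and reaches norm at
least $1/R_N$.
\item Some trajectory of $g$ starts at norm at most $R_N$ and reaches norm
$T_N^{1/2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Start \eqref{eq:reduced} with $w(0)=r(0)=1/T_N<1/432$. By
\eqref{eq:simplex}, $1-3\mu$ has a positive lower bound on $\{w\le1/432\}$.
Hence $w$ increases to $1/432$ at a finite time $\tau_*$. We claim that
\begin{equation}
 \int_0^{\tau_*}\mu^2\,d\tau\le8(N+1). \label{eq:clock}
\end{equation}

Divide the simplex into three sectors according to the largest coordinate. By
cyclic symmetry, it suffices to study the sector where $q_1$ is largest. There
$u=q_2/q_1$ and $v=q_3/q_1$ lie in $(0,1]$. Since $w=uvq_1^3$ and
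$q_1\ge1/3$, we have $w\le uv\le1/16$. In the time $ds=q_1\,d\tau$,
\begin{equation}
 \frac{du}{ds}=u(1-v),\qquad \frac{dv}{ds}=v(u-v). \label{eq:uv}
\end{equation}
The solution can enter the sector only through $v=1$ and leave it only through
$u=1$, and both crossings are transverse. Thus $[0,\tau_*]$ consists of
finitely many complete visits to the sectors, in cyclic order, and at most two
incomplete visits.

We first bound the contribution of one visit. If $v\le1/4$, then
$2uv\le u/2$. Otherwise $u\le1/4$, and $2uv\le\sqrt u\,v\le(u+v^2)/2$. In
either case,
\[
 \frac{d}{ds}(u-v)=u+v^2-2uv\ge\tfrac12(u+v^2).
\]
Since $|u-v|\le1$, every visit satisfies
\begin{equation}
 \int(u+v^2)\,ds\le4. \label{eq:visit}
\end{equation}
Also, $\mu\le q_2+q_3=q_1(u+v)$, so $\mu^2d\tau\le2(u+v^2)\,ds$. Each visit
therefore contributes at most $8$ to the integral in \eqref{eq:clock}.

We next count the visits. A complete visit runs from $(u,v)=(1/A,1)$ to
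$(1,1/B)$, with $A,B\ge16$. The next visit starts with $B$ in place of $A$.
Let $s_*$ be the duration. By \eqref{eq:uv}, \eqref{eq:visit}, and the
Cauchy--Schwarz inequality,
\[
 \log A=s_*-\int v\,ds\ge s_*-2\sqrt{s_*}\ge\tfrac12s_*-2.
\]
Moreover, $d(1/v)/ds=1-u/v\le1$, so $B\le1+s_*$. Using $B\ge16$, we obtain
\[
 \log(A/4)\ge\tfrac12(B-5)-\log4\ge B/4.
\]
If there are $j\ge1$ complete visits, the first one therefore has
$A\ge4\exp_j(4)>T_j$. On the other hand, $A\le1/w(0)=T_N$. Hence $j\le N-1$,
there are at most $N+1$ visits, and \eqref{eq:clock} follows.

Finally, $\sigma\ge\sigma(0)=1$ implies $r^k\le r\le w\le\mu^2/3$. By
\eqref{eq:sigma} and \eqref{eq:clock}, the solution exists through $\tau_*$
and
\[
 \sigma(\tau_*)\le1+\tfrac{32}3(N+1)\le12(N+1).
\]
Thus $r(\tau_*)\ge1/(432\cdot12(N+1))=R_N^{-2}$. Both statements now follow
from Lemma~\ref{lem:reduction}.
\end{proof}

\section{Maximal Lyapunov Functions from a Super-Logarithm}
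\label{sec:lyapunov}

This section constructs explicit Lyapunov functions for $f$ and $g$. They use
one nonstandard function of one variable. Call
$\ell\in C^1([1,\infty))$ a \emph{slow activation} if it is nondecreasing and
unbounded and
\begin{equation}
 \ell(1)=0,\qquad t\,\frac{d\ell}{dt}(t)\le1,\qquad
 \ell(e^t)\le\ell(t)+1 \label{eq:slow}
\end{equation}
for all $t\ge1$. The super-logarithm is an example. Every slow activation
satisfies $0\le\ell(t)\le\log t$. On the open simplex, define
\begin{gather*}
 \Phi_i=\frac1{q_{i-1}}+\log\frac1w,\qquad
 \chi_i=\frac{q_i^2}{q_1^2+q_2^2+q_3^2},\\
 \Psi=\sum_{i=1}^3\chi_i\,\ell(\Phi_i).
\end{gather*}
The quantity $\Phi_i$ varies slowly near the $i$th vertex. Different $\Phi_i$
can differ by an exponential, but applying $\ell$ makes their differences
bounded.

\begin{lemma}[A function that counts passages]
\label{lem:psi}
For every slow activation $\ell$,
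\begin{equation}
 \ell(1/w)-1\le\Psi\le\ell(1/w),\qquad \Psi'\ge-45\mu^2 \label{eq:psi}
\end{equation}
along solutions of \eqref{eq:reduced}.
\end{lemma}

\begin{proof}
We have $1/q_{i-1}=q_iq_{i+1}/w\le1/(4w)$ and $\log(1/w)\le1/(2w)$. Hence
$1<\log(1/w)\le\Phi_i\le1/w$, and \eqref{eq:slow} gives
\begin{equation}
 \ell(1/w)-1\le\ell(\Phi_i)\le\ell(1/w). \label{eq:close}
\end{equation}
This proves the bounds on $\Psi$.

Since $q_1+q_2+q_3=1$, we have
$(1/q_3)'=(\mu-q_2)/q_3=q_1-q_2^2/q_3$. Using $\mu\ge q_1(1-q_1)$ and
$q_2\le1-q_1$, we find
\begin{align*}
 \Phi_1'&=-q_2^2/q_3-(1-q_1)+3\mu\\
 &\ge-(1-q_1)^2(1/q_3+1)\ge-(1-q_1)^2\Phi_1.
\end{align*}
By symmetry and \eqref{eq:slow}, $[\ell(\Phi_i)]'\ge-(1-q_i)^2$. Because
$\chi_i\le3q_i^2$ and $q_i(1-q_i)\le\mu$, it follows that
\[
 \sum_i\chi_i[\ell(\Phi_i)]'\ge-9\mu^2.
\]
Next, $\chi_i'=2\chi_i\sum_j\chi_j(q_{i-1}-q_{j-1})$, so
\[
 \sum_i|\chi_i'|\le4\sum_{i<j}\chi_i\chi_j
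 \le36\sum_{i<j}q_i^2q_j^2\le36\mu^2.
\]
Since $\sum_i\chi_i'=0$, \eqref{eq:close} gives
$|\sum_i\chi_i'\ell(\Phi_i)|\le36\mu^2$. Adding the two estimates proves the
lemma.
\end{proof}

By \eqref{eq:sigma} and \eqref{eq:psi}, the positive function
\begin{equation}
 Z:=46\sigma+\Psi\quad\text{satisfies}\quad Z'\ge\mu^2>0. \label{eq:Z}
\end{equation}
Its reciprocal decreases in the time $\tau$, but it tends to zero at the
coordinate planes. We therefore take a smoothed maximum with $r$. Let
\[
 \kappa(y)=\begin{cases}
 1,&0\le y\le\frac12,\\
 1+\frac12(y-\frac12)^2,&\frac12\le y\le\frac32,\\
 y,&y\ge\frac32,
 \end{cases}
\]
and, with $r=S$ for $f$ and $r=1/S$ for $g$, define for $x\ne0$
\begin{equation}
 W=\begin{cases}
 (8/Z)\,\kappa(rZ/8),&P>0,\\
 r,&P=0.
 \end{cases} \label{eq:W}
\end{equation}

\begin{proposition}[Explicit maximal Lyapunov functions]
\label{prop:lyapunov}
Let $\ell$ be a slow activation. Then $V_f=W$ and $V_g=1/W$, each formed with
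its own $r$ and extended by zero at the origin, are maximal Lyapunov functions
for $f$ and $g$. In particular, both systems are GAS. Moreover, $W\ge r$
everywhere, and
\begin{equation}
 W\le\frac9{\ell(r^{-1/2})}\quad\text{for all sufficiently small }r.
 \label{eq:W-bound}
\end{equation}
\end{proposition}

\begin{proof}
Suppose that $P>0$ and $r'\ge0$. Then \eqref{eq:reduced} gives
$w\ge r\mu^2+r^{k+1}$. By \eqref{eq:simplex}, this forces $r<1/3$, and hence
$w\ge r^5$. Lemma~\ref{lem:psi} now gives
\[
 rZ=46w+r\Psi\le\tfrac{46}{27}+5r\log(1/r)<4.
\]
We have shown that
\begin{equation}
 r\ge\tfrac13\ \text{ or }\ rZ\ge4\quad\Longrightarrow\quad r'<0.
 \label{eq:r-decrease}
\end{equation}

The function $(a,b)\mapsto b\,\kappa(a/b)$ is $C^1$ for $a,b>0$ and lies
between $\max\{a,b\}$ and $a+b$. Its partial derivatives are nonnegative and
never both zero. The derivative in $a$ vanishes when $a\le b/2$. Taking $a=r$
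and $b=8/Z$, we conclude from \eqref{eq:Z} and \eqref{eq:r-decrease} that
$W'<0$ on $\{P>0\}$. In view of the orientations of $\tau$, this means
$\Lie_fV_f<0$ and $\Lie_gV_g<0$ there.

As $x$ approaches a nonzero point of $\{P=0\}$, we have $w\to0$ and hence
$Z\to\infty$. Thus $V_f=V_g=S$ near that point. Both functions are therefore
$C^1$ away from the origin, and \eqref{eq:Sdot} gives strict decrease on the
coordinate planes as well.

It remains to establish the bounds. On $\{P>0\}$, we have
$r\le W\le r+8/Z$. Let $r\le1$. If $w\ge\sqrt r$, then
$Z\ge46r^{-1/2}\ge\ell(r^{-1/2})$. If $w<\sqrt r$, then
$Z\ge\Psi\ge\ell(r^{-1/2})-1$. Since $\ell(r^{-1/2})\to\infty$ and
$r\ell(r^{-1/2})\to0$ as $r\to0$, \eqref{eq:W-bound} follows, also on
$\{P=0\}$. The inequality $W\ge r$ makes $V_f$ proper and $V_g$ continuous at
the origin. Inequality \eqref{eq:W-bound} makes $V_f$ continuous at the origin
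and $V_g$ proper. Lyapunov's theorem gives global asymptotic stability.
\end{proof}

\section{Nonexistence of Standard Neural Lyapunov Functions}
\label{sec:nonexistence}

We now show that the slow activation in Section~\ref{sec:lyapunov} is
unavoidable. An o-minimal structure contains a Lyapunov function for $f$
exactly when it contains a function of tower growth.

\begin{theorem}[Characterization of the certifying structures]
\label{thm:definable}
For an o-minimal expansion $\cR$ of the real field, the following are
equivalent.
\begin{enumerate}
\item[(a)] The field $f$ has a definable weak Lyapunov function on some ball
about the origin.
\item[(b)] The field $g$ has a definable proper weak Lyapunov function on
$\R^3$.
\item[(c)] Some definable $h:(a,\infty)\to\R$ satisfies $h(N)\ge T_N$ for all
large integers $N$.
\item[(d)] Both $f$ and $g$ have definable maximal Lyapunov functions.
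\end{enumerate}
All four statements fail if $\cR$ is exponentially bounded.
\end{theorem}

\begin{proof}
Statement (d) implies (a) and (b). For real $t>0$, write
$R_t=72\sqrt{t+1}$.

Let $V$ be as in (a). For small $\varepsilon>0$, the function
\[
 \delta(\varepsilon)=\sup\Bigl\{\delta\in(0,\varepsilon):
 \max_{\norm{x}\le\delta}V(x)<\min_{\norm{x}=\varepsilon}V(x)\Bigr\}
\]
is positive and definable. No trajectory starting at norm less than
$\delta(\varepsilon)$ reaches norm $\varepsilon$.
Proposition~\ref{prop:trajectory} therefore gives
$\delta(1/R_N)\le T_N^{-1/2}$ for large $N$. Thus (c) holds with
$h(t)=\delta(1/R_t)^{-2}$.

Let $V$ be as in (b). The function
\[
 h(t)=\max\Bigl\{\norm{y}^2:V(y)\le\max_{\norm{x}\le R_t}V(x)\Bigr\}
\]
is finite and definable, and Proposition~\ref{prop:trajectory} gives
$h(N)\ge T_N$. Thus (c) holds again.

Now assume (c). By Lemma~\ref{lem:omin}, $\exp$ is definable, and $h$ is
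eventually $C^1$ with positive derivative. Its inverse $\ell_0$ is definable,
$C^1$, increasing, and unbounded on some interval $[t_0,\infty)$ with
$t_0\ge1$. It satisfies $\ell_0(T_N)\le N$ for large $N$. The definable
functions
\[
 \ell_0(e^t)-\ell_0(t)\qquad\text{and}\qquad t\,\frac{d\ell_0}{dt}(t)
\]
have limits in $[0,\infty]$. An infinite first limit would give
$\ell_0(T_N)/N\to\infty$. An infinite second limit would give
$\ell_0(t)/\log t\to\infty$. Both contradict $\ell_0(T_N)\le N$, so the two
functions are bounded on $[t_0,\infty)$. Since $t_0e^t\le e^{t_0t}$ for
$t\ge1$, the function
\[
 \ell(t)=c\,[\ell_0(t_0t)-\ell_0(t_0)]
\]
is a slow activation for small $c>0$. The functions in
Proposition~\ref{prop:lyapunov} are built from $\ell$, $\log$, and
semialgebraic operations. This proves (d).

Finally, $T_N\le\exp_j(N)$ would imply $N\le j+\slog N$, which is false for
large $N$. Hence (c) fails in an exponentially bounded structure.
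\end{proof}

The second part of the next corollary makes no assumption on the architecture
or the activations.

\begin{corollary}[No standard network and no elementary bounds]
\label{cor:network}
The following statements hold.
\begin{enumerate}
\item No standard network is a weak Lyapunov function for $f$ on any ball
about the origin, or a proper weak Lyapunov function for $g$ on $\R^3$.
\item No weak Lyapunov function for $f$ has elementary bounds at the origin.
No weak Lyapunov function for $g$ on $\R^3$ has elementary bounds at infinity.
\end{enumerate}
\end{corollary}

\begin{proof}
The first part follows from Lemma~\ref{lem:omin} and
Theorem~\ref{thm:definable}. For the second, take $N$ large and compare the
values of $V$ along the trajectories in Proposition~\ref{prop:trajectory}.
Stop the trajectory of $f$ when it first reaches norm $1/R_N$, and start the
trajectory of $g$ when it first reaches norm $R_N$. Each of
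\eqref{eq:elem-zero} and \eqref{eq:elem-inf} then gives
$T_N^{1/2}\le\exp_{2j}(R_N)$. This is false for large $N$.
\end{proof}

\begin{remark}
The implication from (a) to (c) uses only a definable choice of
$\delta(\varepsilon)$ in the definition of stability. It therefore also
applies to a definable family of positively invariant neighborhoods with
arbitrarily small members. It survives any local homeomorphic change of
coordinates $\psi$, definable or not, with
$\norm{x}^C\le\norm{\psi(x)}\le\norm{x}^{1/C}$ near the origin: take
$h(t)=\delta(R_t^{-C})^{-2C}$. These are the three-dimensional counterparts of
the further conclusions in \cite[Theorem~11.1]{Planar}. Appending equations
$\dot x_j=-x_j$ extends Corollary~\ref{cor:network} to every dimension
$n\ge3$.
\end{remark}

\begin{remark}
We do not claim nonexistence in every o-minimal structure. By
Theorem~\ref{thm:definable}, that claim for $f$ is equivalent to the assertion
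that no o-minimal structure satisfies (c). This is a case of the well-known
question whether o-minimal structures must be exponentially bounded; see
\cite{vdDMiller}.
\end{remark}

Every ball can still be certified for $g$ by an anchored network
\cite[Theorem~10]{LiuAnchored}. The next result bounds the cost from below.
Write $\osc G=\sup G-\inf G$.

\begin{proposition}[Cost of semiglobal certification]
\label{prop:cost}
Let $V_p$ be continuous, positive definite, and homogeneous of degree $p>0$,
and let $K$ be the ratio of its maximum to its minimum on the unit sphere. Let
$G:\R^3\to\R$ be bounded and $N\ge3$. If $V_pe^G$ is nonincreasing along every
trajectory of $g$ starting in $\{\norm{x}\le R_N\}$, then
\begin{equation}
 \osc G+\log K\ge\frac p2\bigl(T_{N-1}-2\log R_N\bigr). \label{eq:cost}
\end{equation}
\end{proposition}

\begin{proof}
Let $x$ and $y$ be the initial and final points of the trajectory of $g$ in
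Proposition~\ref{prop:trajectory}. The inequality
$V_p(y)e^{G(y)}\le V_p(x)e^{G(x)}$ gives
$T_N^{p/2}\le KR_N^p\,e^{\osc G}$. Taking logarithms proves \eqref{eq:cost}.
\end{proof}

\section{Planar Systems}
\label{sec:planar}

In the plane, a trajectory of an asymptotically stable system cannot spiral
outward. After resolution of the singularity, this limits the number of
saddle-node passages that can precede its farthest point.

\begin{theorem}[Elementary transients in the plane]
\label{thm:planar}
Let $F$ be a real analytic vector field near $0\in\R^2$ for which the origin
is asymptotically stable. There is an integer $j$ such that
\begin{equation}
 \Gamma_F(\delta)\le1/\log_j(1/\delta)\quad\text{for all small }\delta>0.
 \label{eq:planar-local}
\end{equation}
If $F$ is polynomial and the origin is GAS, then $j$ can be chosen so that
also
\begin{equation}
 \Gamma_F(R)\le\exp_j(R)\quad\text{for all large }R.
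 \label{eq:planar-global}
\end{equation}
\end{theorem}

The proof is given in Appendix~\ref{app:planar}.

\begin{corollary}[Dimension threshold]
\label{cor:threshold}
Every GAS polynomial vector field on $\R^n$ has a weak Lyapunov function on
$\R^n$ with elementary bounds at the origin if and only if $n\le2$. The same
equivalence holds for elementary bounds at infinity.
\end{corollary}

\begin{proof}
For a GAS system, $V(x)=\sup_{t\ge0}\norm{\phi(t,x)}$ is a weak Lyapunov
function. Its continuity follows from stability and uniform attraction. It
satisfies $\norm{x}\le V(x)\le\Gamma_F(\norm{x})$. For $n=1$, we have
$V(x)=|x|$. For $n=2$, apply Theorem~\ref{thm:planar}. For $n\ge3$, apply
Corollary~\ref{cor:network} after appending equations $\dot x_j=-x_j$.
\end{proof}

This threshold concerns the growth obstruction. We do not assert that every
asymptotically stable planar system has a standard neural Lyapunov function.

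\section{Examples}
\label{sec:examples}

\begin{example}[The boundary of homogeneous dominance]
For $\varepsilon>0$, consider $f^\varepsilon(x)=f(x)-\varepsilon S^5x$ and the
rational, $2$-homogeneous function
\[
 V_\varepsilon=\frac{S}{w+\varepsilon}=\frac{S^4}{P+\varepsilon S^3}.
\]
Radial terms do not affect $q$. The calculation in
Lemma~\ref{lem:reduction} therefore shows that, along the degree-$11$ leading
part of $f^\varepsilon$ and for $x\ne0$,
\[
 \frac{d}{dt}\log V_\varepsilon
 =2\varepsilon S^5\left[\frac{(1-3\mu)w}{w+\varepsilon}-1\right]<0.
\]
The remaining terms of $f^\varepsilon$ point radially inward. Thus, for every
$\varepsilon>0$, the field $f^\varepsilon$ is homogeneously dominated and has
a rational maximal Lyapunov function. At $\varepsilon=0$, the system remains
GAS, but every standard network fails, even locally.
\end{example}

\begin{example}[Certifying a ball of radius $191$]
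In the architecture of \cite{LiuAnchored}, $p>1$, and both $G$ and the
restriction of $\log V_p$ to the unit sphere are tanh networks with affine
output layers. If their output weight vectors are $a$ and $a_0$, then
$\osc G\le2\norm{a}_1$ and $\log K\le2\norm{a_0}_1$. Since $R_6<191$,
Proposition~\ref{prop:cost} shows that any such certificate for $g$ on an
invariant set containing the ball of radius $191$ has
\[
 \norm{a}_1+\norm{a_0}_1\ge(T_5-11)/4,
\]
whatever its depth and width. As $T_3>3.8\times10^6$, the right-hand side has
more than $10^{10^6}$ decimal digits. In contrast, formula \eqref{eq:W} with
$\ell=\slog$ certifies all of $\R^3$ with three evaluations of $\ell$.
\end{example}

\section{Conclusion}

We have exhibited GAS polynomial systems on $\R^3$ whose transients are towers
of exponentials, and we have determined the order of their height. One system
has no local standard neural Lyapunov function. The other has a Hurwitz
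linearization and no proper one. Hence neither homogeneous dominance nor the
semiglobal form of the known approximation theorem can simply be removed by
changing to another standard architecture. The obstruction is absent in the
plane. For the two systems studied here, a super-logarithmic activation
removes it. We leave open whether finitely many iterates of the tower function
bound the transients of every GAS polynomial system on $\R^3$.

\appendices

\section{Proof of Theorem~\ref{thm:tower}}
\label{app:tower}

\begin{proof}
Apply Proposition~\ref{prop:lyapunov} with $\ell=\slog$. Both systems are
GAS.

For $f$, small $\delta$, and $\norm{x}\le\delta$, we have
\[
 \norm{\phi(t,x)}^2\le V_f(\phi(t,x))\le V_f(x)\le\frac9{\slog(1/\delta)}.
\]
For the reverse bound, take $N=\lceil\slog(1/\delta)\rceil+1$. Then
$T_N\ge e^{1/\delta}\ge\delta^{-2}$, and
Proposition~\ref{prop:trajectory} gives $\Gamma_f(\delta)\ge1/R_N$. This
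proves \eqref{eq:gain-f}.

For $g$, the function $W=1/V_g$ increases along trajectories. If
$0<\norm{x}\le R$ and $y=\phi(t,x)$ is sufficiently large, then
\[
 R^{-2}\le W(x)\le W(y)\le\frac9{\slog\norm{y}}.
\]
Hence $\slog\Gamma_g(R)\le9R^2$ for large $R$. For the reverse bound, take
$N=\lfloor(R/72)^2\rfloor-1$. Then $R_N\le R$, so
$\Gamma_g(R)\ge T_N^{1/2}\ge T_{N-1}$. This proves \eqref{eq:gain-g}.

Let $\Lambda(t)$ denote the left-hand side of \eqref{eq:decay}. By
\eqref{eq:Sdot} and \eqref{eq:r-decrease}, the unit ball is positively
invariant for $f$. Thus $\Lambda$ is nonincreasing. On this ball,
$\dot S\le2PS^3\le S^2$, so $1/S$ decreases at rate at most one. The
trajectory in Proposition~\ref{prop:trajectory} therefore needs time at least
$T_N-R_N^2$ to reach norm $1/R_N$. For large $N$, this time exceeds
$T_{N-1}$. Taking $N=\lceil\slog t\rceil+1$ gives $\Lambda(t)\ge1/R_N$, which
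is the lower bound in \eqref{eq:decay}.

For the upper bound, let $0<\norm{x}\le1$, and let $\rho>0$ be the minimum of
$S$ along the trajectory on $[0,t]$. The function $\sigma=P/S^4$ satisfies
\[
 \dot\sigma=2\Delta\sigma\ge2\rho^7\sigma,\qquad
 \dot S/S\le2S^6(\sigma-S).
\]
On the initial interval where $\sigma\le\rho/2$, which may be empty, we have
$\dot S/S\le-\rho^7$. Since $\rho\le S\le1$, its length is at most
$\rho^{-7}\log(1/\rho)$. On the remaining interval,
$\rho/2\le\sigma\le1/(27\rho)$, so the first inequality gives the same bound
on its length. Hence $t\le2\rho^{-8}$. The trajectory has thus visited the
ball of radius $(2/t)^{1/16}$ by time $t$, and
\[
 \Lambda(t)\le\Gamma_f\bigl((2/t)^{1/16}\bigr).
\]
For large $t$, we have $\slog((t/2)^{1/16})\ge\slog t-1$. The upper bound now
follows from \eqref{eq:gain-f}.
\end{proof}

\section{Proof of Theorem~\ref{thm:planar}}
\label{app:planar}

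We use two classical results on planar analytic vector fields.

The first is resolution of singularities
\cite{Seidenberg,Dumortier,IYbook}. If the origin is an isolated zero of $F$,
there is a finite, nonempty composition $\pi$ of point blow-ups with the
following properties. The map $\pi$ is proper, the set $\cD=\pi^{-1}(0)$ is a
compact curve with normal crossings, and $\pi$ is a diffeomorphism off $\cD$.
Near each $p\in\cD$, the lift of $F$ equals $mY$, where $m$ is an analytic
function with no zeros off $\cD$ and $Y$ is an analytic vector field. Either
$Y(p)\ne0$, or $p$ is an isolated zero of $Y$ at which $DY(p)$ has a nonzero
eigenvalue. Any common factor of the components of $F$ is absorbed into $m$.
In a suitable square chart $(u,v)$ centered at $p$, the set $\cD$ is
$\{u=0\}$ or $\{uv=0\}$. The function $\norm{\pi}^2$ is a positive analytic
function times a monomial with even exponents and zero set $\cD$, since this
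holds after the first blow-up and is preserved by the later ones.

The second result concerns saddles \cite{Hartman} and isolated zeros with
exactly one nonzero eigenvalue \cite{IYnormal}. Near such a point, a $C^1$
change of coordinates and multiplication by a positive continuous function
reduce the field to a decoupled system
\begin{equation}
 \dot\xi_1=\lambda\xi_1,\qquad
 \dot\xi_2=b(\xi_2)=\beta\xi_2^{\nu}(1+o(1)), \label{eq:normal}
\end{equation}
where $\lambda\beta\ne0$ and $\nu\ge1$ is an integer.

\begin{proof}[Proof of Theorem~\ref{thm:planar}]
Asymptotic stability makes the origin an isolated zero. Take $\pi$ as above
and put $\varrho=\norm{\pi}$.

\emph{Step 1: one chart.} Fix $p\in\cD$ and one of the two or four components
$Q$ of its chart minus $\cD$. Choose the sign of $Y$ so that it has the
orientation of $F$ on $Q$, and let $s$ denote the time of $Y$. Lyapunov
stability implies the following property.
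\begin{itemize}
\item[$(*)$] No orbit of $Y$ in $Q$ approaches $\cD$ backward, in finite or
infinite time.
\end{itemize}
We may assume that $u>0$ on $Q$. By $(*)$, the $u$-component of $Y$ is
nonpositive on the side $u=0$ of $Q$. After shrinking the chart, it is
therefore at most $Cu$ on $Q$. The same argument applies to $v$ when
$\cD=\{uv=0\}$. The monomial form of $\varrho^2$ then gives, with a new
constant,
\begin{equation}
 \varrho(s)\le e^{Cs}\varrho(0) \label{eq:gronwall}
\end{equation}
along orbit segments in $Q$.

We claim that $p$ has a neighborhood $U_p$ such that each orbit segment in
$U_p\cap Q$ of duration $s\ge1$ satisfies
\begin{equation}
 \varrho(s)\le C_1s^{-c} \label{eq:long}
\end{equation}
for some fixed $C_1,c>0$. If $Y(p)\ne0$, choose $U_p$ so small that no such
segment exists. Suppose that $Y(p)=0$. Nonreal eigenvalues are impossible,
because nearby orbits would rotate about $p$ and meet $\cD$ backward, contrary
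to $(*)$. A hyperbolic source is also excluded by $(*)$. At a hyperbolic sink,
\eqref{eq:long} follows from exponential convergence.

In the remaining cases, let $U_p$ be a small box in the coordinates
\eqref{eq:normal}. Along a segment, each $|\xi_i|$ is either nonincreasing or
increasing. A coordinate of the first kind is $O(s^{-c})$ at the endpoint.
Setting these coordinates to zero gives a point $z$, within distance
$O(s^{-c})$ of the endpoint, whose backward orbit remains in $U_p$ and tends
to $p$. By $(*)$, $z\notin Q$. The endpoint is therefore within distance
$O(s^{-c})$ of $\cD$. Since $\varrho$ is Lipschitz and vanishes on $\cD$,
this proves \eqref{eq:long}.

Now suppose that $\varrho(0)\le\delta$. Use \eqref{eq:gronwall} for
$s\le\log(1/\delta)/(2C)$ and \eqref{eq:long} for larger $s$. For all small
$\delta$, it follows that
\begin{equation}
 \varrho\le\Theta(\delta):=1/\log\log(1/\delta) \label{eq:one-chart}
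\end{equation}
for as long as the lifted trajectory remains in $U_p$.

\emph{Step 2: the number of charts.} Cover $\cD$ by the interiors of finitely
many closed coordinate discs, each contained in some $U_p$. These interiors
cover $\pi^{-1}(B)$ for a small closed ball $B$ about the origin contained in
the DOA.

On each boundary circle, the normal component of $Y$ and the function
$\varrho^2$ are analytic. If the normal component vanishes identically, the
circle is invariant and cannot be reached from its interior. Discard such
circles. Each remaining circle splits into finitely many points and open arcs,
where each arc avoids $\cD$, is transverse to the flow, and has $\varrho$
monotone along it. Let $J$ be the total number of these points and arcs. Off
$\cD$, we identify them with their images under $\pi$.

Take $x\ne0$ so small that its trajectory stays in $B$. Let $t_*$ be the first
time at which $\norm{\phi(t,x)}$ attains its maximum. We claim that the
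trajectory meets each arc at most once during $[0,t_*)$. Otherwise, a piece of
the trajectory before $t_*$ and a subarc form a Jordan curve in $B$. By
monotonicity of $\varrho$ on the arc, every point of this curve has norm less
than $\norm{\phi(t_*,x)}$. Hence $\phi(t_*,x)$ lies in its exterior. As in the
proof of the Poincar\'e--Bendixson theorem, the closed region bounded by the
curve is either positively or negatively invariant. The trajectory leaves it,
so it is negatively invariant. Uniform attraction then forces this compact
subset of the DOA to be $\{0\}$, a contradiction.

The trajectory is not periodic, so it also meets each of the finitely many
points at most once. Starting at time zero, choose a disc containing the
current point in its interior, follow the trajectory to the boundary of that
disc, and repeat. There are at most $J$ stops before $t_*$. Applying
\eqref{eq:one-chart} at most $J+1$ times gives, for small $\delta$,
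\[
 \Gamma_F(\delta)\le\Theta^{\circ(J+1)}(\delta)=1/\log_{2J+2}(1/\delta).
\]
This proves \eqref{eq:planar-local}.

\emph{Step 3: infinity.} Let $F$ be a GAS polynomial field of degree $d$. The
field
\[
 \widetilde F(y)=-\norm{y}^{2d}\bigl(\norm{y}^2I-2yy^\top\bigr)
 F\bigl(y/\norm{y}^2\bigr)
\]
is polynomial and vanishes at the origin. Its nonzero orbits are those of $F$,
inverted in the unit circle and traversed backward. A trajectory of
$\widetilde F$ starting at norm less than $1/\Gamma_F(1/\varepsilon)$ cannot
reach norm $\varepsilon$, so the origin is stable. By uniform attraction,
every nonzero backward trajectory of $F$ tends to infinity. The origin is
therefore asymptotically stable for $\widetilde F$.

If a trajectory of $F$ runs from norm at most $R$ to a sufficiently large norm
$M$, then \eqref{eq:planar-local}, applied to $\widetilde F$, gives
\[
 1/R\le\Gamma_{\widetilde F}(1/M)\le1/\log_jM.
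\]
Hence $M\le\exp_j(R)$. Taking the larger of the two values of $j$ completes
the proof.
\end{proof}

\end{document}
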